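\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{natbib,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\ci{\perp}
\def\ra{\rightarrow}
\def\sm{\setminus}

\begin{document}

\title[]{Markov Properties for Alternative Acyclic Directed Mixed Graphs: Dropping Positivity and Counting Independences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known local and pairwise Markov properties for alternative acyclic directed mixed graphs rely on the intersection property, and may consist of $\Omega(2^n)$ independences for a graph with $n$ nodes. We give a Markov property that is equivalent to the global one for every probability distribution. We characterize the graphs for which the global property can be derived from Markov blankets without intersection. Under intersection, we give an equivalent pairwise property with fewer than $n2^{\lfloor n/2\rfloor+1}$ independences. This is optimal in the worst case up to a factor $4n$, even for strictly positive binary distributions and independences of any form. For Andersson-Madigan-Perlman chain graphs, one independence per missing edge suffices, without the composition property. Finally, we show that Markov equivalence is coNP-complete, but decidable in polynomial time when the nodes have boundedly many children.
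\end{abstract}

\maketitle

\section{\bf Introduction}

Alternative acyclic directed mixed graphs (ADMGs) were proposed by \citet{Pena2016} as a generalization of Andersson-Madigan-Perlman chain graphs (AMP CGs) \citep{AMP2001}. They describe recursive systems of equations whose errors follow an undirected graph (UG). Pe\~na's main result is that the global Markov property of an ADMG is equivalent to an ordered local and an ordered pairwise property, provided that the distribution satisfies the intersection property. The statement needs a small repair, which we give in Section \ref{sec:local}. Two questions then remain: Can the assumption be removed, and how many independences are really needed?

Much more is known for the original ADMGs, which have bidirected instead of undirected edges. \citet{Richardson2003} gives a local property that needs no assumption on the distribution, \citet{KangTian2009} shorten it under the composition property, and \citet{Jeong2025} count and enumerate its independences. These results do not apply to AMP CGs. \citet{PenaBendtsen2017} and \citet{LauritzenSadeghi2018} extend the separation criterion of alternative ADMGs to more types of edges. However, the pairwise property of the latter work assumes both intersection and composition, and it excludes edges with the AMP interpretation. The recent work of \citet{MeekSadeghi2026} does not cover such edges either. To our knowledge, Pe\~na's result has not been improved.

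In this paper, we answer both questions. First, we remove the assumption. It suffices to impose the Markov blankets of the sinks of the ancestral sets, plus independences given certain separators that we call cuts. No cut is redundant under the semigraphoid axioms. Second, we show that the number of independences needed for strictly positive distributions is, in the worst case, between $2^{\lfloor n/2\rfloor-1}$ and $n2^{\lfloor n/2\rfloor+1}$. So its exponential growth rate is exactly $\sqrt2$, whereas Pe\~na's local property has rate $2$. Without positivity, the rate is strictly greater than $\sqrt2$.

We proceed as follows. Sections \ref{sec:prelim} and \ref{sec:global} fix the notation and recall the global Markov property. Section \ref{sec:local} treats arbitrary distributions. Section \ref{sec:pairwise} presents the pairwise property, the lower bounds, and sharper results for AMP CGs. Section \ref{sec:equivalence} applies the pairwise property to Markov equivalence, and Section \ref{sec:discussion} says what remains open. All the theorems are proven in the appendix.

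\section{\bf Preliminaries}\label{sec:prelim}

We work with a set $V$ of $n\geq2$ nodes, and write $A$ for the singleton $\{A\}$. An ADMG $G$ over $V$ is the union of a directed acyclic graph and an UG, both without loops. In particular, two nodes may be joined by a directed and an undirected edge. We write $Pa(X)$, $Ch(X)$, $An(X)$ and $De(X)$ for the parents, children, ancestors and descendants of the nodes in $X$. These refer to the directed edges only, and the last two sets include $X$. A set $S$ is ancestral if $An(S)=S$. A \emph{sink} of a set is a member with no child in the set, and a \emph{source} is a member with no parent in the set. Routes may repeat nodes, whereas paths may not. The connectivity components of $G$ are the connected components of its undirected part. We call $G$ an AMP CG if these can be ordered so that every directed edge points to a strictly later component.

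A \emph{semigraphoid} $p$ is a set of statements $X\ci_pY|Z$, about disjoint subsets of $V$, that contains those with $Y=\emptyset$ and is closed under the following rules:
\begin{itemize}
\item Symmetry: $X\ci_pY|Z$ gives $Y\ci_pX|Z$.
\item Decomposition: $X\ci_pY\cup W|Z$ gives $X\ci_pY|Z$.
\item Weak union: $X\ci_pY\cup W|Z$ gives $X\ci_pY|Z\cup W$.
\item Contraction: $X\ci_pY|Z\cup W$ and $X\ci_pW|Z$ give $X\ci_pY\cup W|Z$.
\end{itemize}
It is a \emph{graphoid} if it is also closed under intersection, i.e. $X\ci_pY|Z\cup W$ and $X\ci_pW|Z\cup Y$ give $X\ci_pY\cup W|Z$. The independences of any probability distribution form a semigraphoid, and they form a graphoid if the distribution has a strictly positive density \citep[Section 3.1]{Lauritzen1996}. We never assume composition, which is the converse of decomposition.

We use the following theorem of Pearl and Paz \citep[Theorem 3.7]{Lauritzen1996}. Let $H$ be an UG over $S$, and let $p$ be a graphoid such that $A\ci_pB|S\sm\{A,B\}$ for all non-adjacent nodes $A$ and $B$. Then, $X\ci_pY|Z$ whenever $Z$ separates $X$ from $Y$ in $H$.

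\section{\bf Global Markov Property for ADMGs}\label{sec:global}

Let $S$ be ancestral. An \emph{$S$-link} is a route $V_0-\ldots-V_k$ of undirected edges whose ends are in $S$ and whose interior nodes are outside $S$. We allow $k=0$. For $X\subseteq S$, let
\[
Ch^+_S(X)=X\cup(Ch(X)\cap S).
\]
Let $H_S$ be the UG over $S$ in which two distinct nodes $A$ and $B$ are adjacent when some $S$-link joins $Ch^+_S(A)$ and $Ch^+_S(B)$. The \emph{Markov blanket} $Mb_S(X)$ consists of the nodes of $S\sm X$ that are adjacent in $H_S$ to a node of $X$. We write $H_S-Z$ for the graph left by deleting $Z$, and call its connected components simply components.

We write $X\ci_GY|Z$, and call this a \emph{separation}, when $Z$ separates $X$ from $Y$ in $H_{An(X\cup Y\cup Z)}$. This is criterion 4 of \citet{Pena2016}. Indeed, the undirected edges of his graph $G[S]^m$ are the pairs of nodes joined by an $S$-link, and so $H_S$ is his augmented graph $(G[S]^m)^a$. The \emph{global Markov property} requires that $X\ci_pY|Z$ whenever $X\ci_GY|Z$.

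\section{\bf Local Markov Properties for ADMGs}\label{sec:local}

We first explain the repair mentioned above. Theorems 4 and 5 of \citet{Pena2016}\footnote{We refer to the text and numbering of arXiv:1511.05835.} use the extended subgraph $G[S]$ rather than $G[S]^m$. That subgraph includes nodes outside $An(S)$ but not the directed edges into them. For $A\ra B-C$ and $S=\{A,C\}$, both ordered properties therefore demand $A\ci_pC|B$. The global property does not imply this: Take $A$, $C$ and $\epsilon$ independent and standard normal, and $B=A+C+\epsilon$. The problem disappears if $H_S$ is used. The local property then reads
\begin{itemize}
\item L: $A\ci_pS\sm(A\cup Mb_S(A))|Mb_S(A)$ for every ancestral set $S$ and every $A\in S$.
\end{itemize}
No ordering is needed here, since every set is contained in the predecessors of its last node. Pe\~na's argument, which applies the Pearl-Paz theorem to each ancestral set, shows that L is equivalent to the global property for graphoids. This is the result that we improve.

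The intersection property cannot just be omitted from it. Consider the ADMG with the edges
\begin{equation}\label{eq:example}
A_i\ra C\ra D,\qquad B_i\ra E\ra D,\qquad A_i-D-B_i\qquad(i=1,2).
\end{equation}
Let the four variables in $W=\{A_1,A_2,B_1,B_2\}$ be copies of one fair coin, and let the others be constant. The separation $\{A_1,A_2\}\ci_G\{B_1,B_2\}|\{C,D,E\}$ fails in this distribution. Nevertheless L holds, because the blanket of a node of $W$ contains a copy of it whenever $S$ does. Specifically, if $D\notin S$ then all the nodes of $W\cap S$ are linked through $D$, and if $D\in S$ then $S=V$ and each node of $W$ shares a child with another.

We now isolate the cause of this failure. A \emph{side} of $Z\subseteq V$ is a component $X$ of $H_{An(Z)}-Z$ such that $Mb_{An(Z)}(X)=Z$. We call $Z$ a \emph{cut} if it has at least two sides. In the usual terminology for UGs, a cut is a set $Z$ that is a minimal separator of $H_{An(Z)}$. In (\ref{eq:example}), $\{C,D,E\}$ is a cut with sides $\{A_1,A_2\}$ and $\{B_1,B_2\}$.

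\begin{theorem}\label{the:main}
A semigraphoid $p$, and in particular any probability distribution, satisfies the global Markov property for an ADMG $G$ if and only if it satisfies the following two properties:
\begin{itemize}
\item S1: $A\ci_pS\sm(A\cup Mb_S(A))|Mb_S(A)$ for every ancestral set $S$ and every sink $A$ of $S$.
\item S2: $X\ci_pY|Z$ for every cut $Z$ and every side $X$ of $Z$, where $Y$ is the union of the other sides.
\end{itemize}
\end{theorem}

The proof removes sinks one at a time, as \citet{LDLL1990} and \citet{Richardson2003} do. The cuts are the places where that induction gets stuck. The next theorem shows that they cannot be avoided. Its last part is an analogue of the characterization by \citet{Matus1992} of the UGs whose local and global properties coincide.

\begin{theorem}\label{the:sharp}
Let $G$ be an ADMG with $c$ cuts.
\begin{enumerate}
\item[(i)] For each cut $Z$, there is a semigraphoid that satisfies S1, and S2 for all the other cuts, but not S2 for $Z$.
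\item[(ii)] Any set of separations that, together with S1, implies the global Markov property for all semigraphoids has at least $2c/n$ members.
\item[(iii)] L is equivalent to the global Markov property for all semigraphoids if and only if no cut has two sides with at least two nodes each.
\end{enumerate}
\end{theorem}

Note that S2 has at most $nc$ members. So, for every graph, it is within a factor $n^2/2$ of the smallest set of separations that completes S1.

\section{\bf Pairwise Markov Property for ADMGs}\label{sec:pairwise}

In this section, we assume intersection and ask how few independences suffice. Property L can be very long. For instance, let $G$ be an undirected star plus an isolated node $B$, and let $A$ be a leaf. Every set $D$ of other leaves is the blanket of $A$ in $\{A,B\}\cup D$. Thus, at least $2^{n-3}$ non-trivial independences remain even if only the maximal ancestral sets for each blanket are kept, as \citet{Pena2016} suggests.

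A \emph{gap} is a triple $(A,B,S)$ where $S$ is ancestral, and $A$ and $B$ are distinct non-adjacent nodes of $H_S$. We identify it with $(B,A,S)$. It \emph{holds} in $p$ if $A\ci_pB|S\sm\{A,B\}$. We call the gap \emph{stable} when
\begin{itemize}
\item no sink of $S$ is a child of $A$ or $B$, and
\item every source of $V\sm S$ is a child of $A$ or $B$.
\end{itemize}
The \emph{stable pairwise Markov property} requires that all the stable gaps hold. For an UG, the second condition forces $S=V$, and we recover the usual pairwise property.

\begin{theorem}\label{the:pairwise}
A graphoid satisfies the global Markov property for an ADMG if and only if it satisfies the stable pairwise Markov property.
\end{theorem}

Each of the two conditions lets us recover $S$ from its intersection with a set of nodes, and these two sets are disjoint. This halves the exponent.

\begin{theorem}\label{the:count}
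An ADMG has fewer than $n2^{\lfloor n/2\rfloor+1}$ stable gaps. If no node has more than $\Delta$ children, then it has at most $\binom n2 4^\Delta$. The stable gaps can be listed in time $\min(2^{n/2},4^\Delta)\,n^{O(1)}$.
\end{theorem}

The second bound places no restriction on the undirected edges. The next theorem shows that the first bound is optimal up to a factor $4n$. It concerns actual distributions, so it does not depend on any system of axioms.

\begin{theorem}\label{the:lower}
\begin{enumerate}
\item[(i)] For every $n\geq2$, there is an ADMG with $n$ nodes such that any set of independence statements that is equivalent to its global Markov property for strictly positive binary distributions has at least $2^{\lfloor n/2\rfloor-1}$ members.
\item[(ii)] For every $k\geq1$, there is an UG with $n=3k+2$ nodes such that any set of separations that implies its global Markov property for all binary distributions has at least $3^k$ members.
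\end{enumerate}
\end{theorem}

Since $3^{1/3}>\sqrt2$, part (ii) shows that no property as short as the stable pairwise one can be valid for all distributions.

\subsection{Local and Pairwise Markov Properties for AMP CGs}

The local and pairwise properties of \citet[Theorem 3]{AMP2001} need both intersection and composition. \citet[Theorems 7 and 8]{Pena2016} dispenses with composition, at the price of independences indexed by all the subsets of each connectivity component. We improve on both of his theorems. For the local property, no assumption is needed.

\begin{theorem}\label{the:localamp}
An AMP CG has no cuts. Hence, its global Markov property is equivalent to S1 for all semigraphoids.
\end{theorem}

For the pairwise property, the exponential price can be avoided. Let $C_1,\ldots,C_m$ be the connectivity components, ordered so that the directed edges point forward. Let $W_j=C_1\cup\ldots\cup C_j$ and $W_0=\emptyset$, and fix any total ordering $\prec$ within each component.

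\begin{theorem}\label{the:pairwiseamp}
A graphoid $p$ satisfies the global Markov property for an AMP CG if and only if the following two properties hold for all $j$:
\begin{itemize}
\item Q1: $A\ci_pB|W_j\sm\{A,B\}$ for all distinct non-adjacent $A,B\in C_j$.
\item Q2: $A\ci_pB|(W_{j-1}\sm B)\cup\{D\in C_j\sm Ch(B):D\prec A\}$ for all $B\in W_{j-1}$ and $A\in C_j\sm Ch(B)$.
\end{itemize}
\end{theorem}

These properties contain exactly one independence per missing edge. No shorter list of independences between single nodes can work. To see it, let $A$ and $B$ be non-adjacent. The distribution on $\{-1,1\}^V$ proportional to $1+AB/2$ violates the global property, but it satisfies every independence between any other pair of nodes.

\section{\bf Markov Equivalence of ADMGs}\label{sec:equivalence}

Two ADMGs over $V$ are Markov equivalent if they have the same separations. By Theorem \ref{the:pairwise}, this can be tested on the stable gaps alone.

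\begin{theorem}\label{the:equivalence}
Markov equivalence of two ADMGs in which no node has more than $\Delta$ children can be decided in time $\min(2^{n/2},4^\Delta)\,n^{O(1)}$. Without a bound on $\Delta$, the problem is coNP-complete, and deciding whether two given nodes are separated by some set is NP-complete.
\end{theorem}

In contrast, Markov equivalence can be decided in polynomial time for AMP CGs \citep{AMP2001} and for the original ADMGs \citep{HuEvans2020}. For graphs that represent stochastic processes, coNP-completeness was shown by \citet{MogensenHansen2022}.

\section{\bf Discussion}\label{sec:discussion}

We have given a Markov property for ADMGs that needs no positivity, and we have determined the worst-case number of independences needed under positivity up to a linear factor. Two questions are left open. First, the counterexamples behind Theorem \ref{the:sharp} are semigraphoids. Example (\ref{eq:example}) shows that the obstruction occurs for probability distributions, but we do not claim that it does so for every cut, because distributions obey rules beyond the semigraphoid axioms \citep{Studeny2005}. Second, for arbitrary distributions, Theorems \ref{the:main} and \ref{the:lower} only place the growth rate of the number of separations needed between $3^{1/3}$ and $2$.

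\section*{\bf Appendix: Proofs}

We use symmetry without mention. Part (c) of the first lemma is known for the route formulation of separation \citep[Theorem 1]{LauritzenSadeghi2018}. We prove it directly from the definition in Section \ref{sec:global}.

\begin{lemma}\label{lem:basic}
Let $S\subseteq S'$ be ancestral sets.
\begin{enumerate}
\item[(a)] If an $S$-link makes $A$ and $B$ adjacent in $H_S$, then $H_{S'}$ has a path between $A$ and $B$ whose interior nodes are interior nodes of the link.
\item[(b)] If $K\subseteq S$ has no child in $S'\sm S$, and no $S'$-link joins $Ch^+_S(K)$ and $S'\sm S$, then $Mb_{S'}(K)\subseteq Mb_S(K)$.
\item[(c)] The separations of $G$ form a graphoid.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), break the link at its nodes in $S'$. The pieces are $S'$-links.

For (b), let $B\in Mb_{S'}(K)$. Then, an $S'$-link joins $Ch^+_{S'}(K)=Ch^+_S(K)$ and a node $B'\in Ch^+_{S'}(B)$. By assumption $B'\in S$, so the link is an $S$-link. Moreover, $B\in S$ because $S$ is ancestral. Thus, $B\in Mb_S(K)$.

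For (c), note that all the statements in an instance of symmetry, weak union or intersection refer to the same UG, and separation in an UG obeys these rules. Decomposition follows from (a), since a path in $H_{An(X\cup Y\cup Z)}$ that avoids $Z$ yields such a path for any larger ancestral set.

For contraction, assume that $X\ci_GY|Z\cup W$ and $X\ci_GW|Z$. Let $S=An(X\cup Z\cup W)$ and $S'=S\cup An(Y)$. Let $K$ be the set of nodes reachable from $X$ in $H_S-Z$. Then, $K\cap W=\emptyset$ and $Mb_S(K)\subseteq Z$. By (a), every node of $K$ is reachable from $X$ in $H_{S'}-(Z\cup W)$. Every node of $S'\sm S$ reaches $Y$ in that graph, along a directed path outside $S$. Hence, $K$ misses $Y$ and has no neighbour in $S'\sm S$. Now, (b) gives $Mb_{S'}(K)\subseteq Z$, and so $X\ci_GY\cup W|Z$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:main}]
The statements in S1 and S2 are separations, which proves the only if part.

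To prove the if part, consider an ancestral set $S$ and $Z\subseteq S$. Call $K\subseteq S\sm Z$ \emph{free} if $K\ci_pS\sm(K\cup Z)|Z$. The union of two disjoint free sets $K_1$ and $K_2$ is free. Indeed, with $R=S\sm(K_1\cup K_2\cup Z)$, we have $R\ci_pK_1|Z$ by decomposition and $R\ci_pK_2|Z\cup K_1$ by weak union, and contraction applies.

We claim that every component $K$ of $H_S-Z$ is free. The claim implies every separation $X\ci_GY|Z$ with $An(X\cup Y\cup Z)=S$, by taking the union of the components that meet $X$ and applying decomposition. We prove it by induction on $|S|$ and, for fixed $S$, on $|Z|$.

\begin{description}
\item[Case 1] Assume that $Z'=Mb_S(K)$ is a proper subset of $Z$. Then, $K$ is a component of $H_S-Z'$. So $K\ci_pS\sm(K\cup Z')|Z'$ by induction, and weak union shows that $K$ is free.

\item[Case 2] Assume that some sink $A$ of $S$ is outside $Z$. Of the sets $K$ and $S\sm(K\cup Z)$, let $X$ be the one that contains $A$ and $Y$ the other. Then, $X\ci_GY|Z$, and so $X\sm A\ci_GY|Z$ by Lemma \ref{lem:basic}(c). The nodes in this separation form the ancestral set $S\sm A$. Hence, $X\sm A\ci_pY|Z$ by induction. Since $Mb_S(A)\subseteq X\cup Z$, S1 and weak union give $A\ci_pY|Z\cup(X\sm A)$. Contraction gives $X\ci_pY|Z$.

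\item[Case 3] Assume that neither case applies. Then, $S=An(Z)$ and $K$ is a side of $Z$. Let $Y$ be the union of the other sides, and $M$ the union of the components that are not sides. By Case 1, $M$ is free, and so $K\ci_pM|Z\cup Y$ by weak union. Moreover, $K\ci_pY|Z$, either by S2 or because $Y$ is empty. Contraction shows that $K$ is free.\qedhere
\end{description}
\end{proof}

For the next two lemmas, let $Z$ be a cut and $S=An(Z)$. Given a side $X$, we build a set $X^*$ by starting from $X$ and
\begin{enumerate}
\item[(1)] adding every node reached from $Ch^+_S(X)$ by an undirected route whose nodes after the first are all outside $S$, the route having at least one edge, and then
\item[(2)] repeatedly adding the children outside $S$ of the nodes collected so far.
\end{enumerate}
Note that $X^*\cap S=X$. Note also that $X^*\sm S$ contains all its descendants, because $S$ is ancestral.

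\begin{lemma}\label{lem:star}
Let $X$ be a side of $Z$.
\begin{enumerate}
\item[(a)] If $S'\supseteq S$ is ancestral, then $X^*\cap S'$ induces a connected subgraph of $H_{S'}$, and every node of $Z$ has a neighbour in it.
\item[(b)] If $Z\subseteq R$ and $R\cap X^*=\emptyset$, then $X^*\cap An(R)=X$, and $X$ is a component of $H_{An(R)}-R$ with $Mb_{An(R)}(X)=Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}(a) and step (1), every edge of $H_S$ with an end in $X$ yields a path in $H_{S'}$ whose interior is in $X^*$. So the nodes of $X$ are connected within $X^*\cap S'$, and every node of $Z$ has a neighbour in this set. A node of $S'$ added in step (1) is connected to $X$ within $X^*\cap S'$, by breaking its route at the nodes in $S'$. A node of $S'$ added in step (2) is adjacent to a parent that was collected earlier, and this parent is in $S'$. This proves (a).

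For (b), let $S'=An(R)$. The set $X^*\sm S$ misses $R$ and contains all its descendants, so it misses $S'$. Thus, $X^*\cap S'=X$. By steps (1) and (2), the assumptions of Lemma \ref{lem:basic}(b) hold for $K=X$. Hence, $Mb_{S'}(X)\subseteq Z$. The rest follows from (a).
\end{proof}

Let $X$ and $Y$ be two different sides of $Z$. We call a separation $P\ci_GQ|R$ \emph{critical} for $(Z,X,Y)$ when
\begin{itemize}
\item $Z\subseteq R$ and $R\cap(X^*\cup Y^*)=\emptyset$, and
\item one of the sets $P$ and $Q$ meets $X^*$, and the other meets $Y^*$.
\end{itemize}
For instance, $X\ci_GY|Z$ is critical.

\begin{lemma}\label{lem:critical}
The separations that are not critical for $(Z,X,Y)$ form a semigraphoid. It satisfies S1. If $|X|,|Y|\geq2$, then it satisfies L.
\end{lemma}

\begin{proof}
A statement with $Q=\emptyset$ is not critical. By Lemma \ref{lem:basic}(c), it suffices to check for each rule that if the premises are separations and the conclusion is critical, then some premise is critical. This is clear for symmetry and decomposition. For the other two rules, let $S'=An(P\cup Q\cup R\cup W)$, which contains $S$. By exchanging $X$ and $Y$ if necessary, we may assume that $P$ meets $X^*$ and the opposite set in the conclusion meets $Y^*$.

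For weak union, let $P\ci_GQ\cup W|R$, and let $P\ci_GQ|R\cup W$ be critical. By Lemma \ref{lem:star}(a), a node of $Z\cap W$ would be connected to $P$ in $H_{S'}-R$. So there is no such node. Then, $Z\subseteq R$ and the premise is critical.

For contraction, let $P\ci_GQ\cup W|R$ be critical. If $W$ meets $Y^*$, then $P\ci_GW|R$ is critical. Otherwise, $Q$ meets $Y^*$. Moreover, $W$ misses $X^*$, because $X^*\cap S'$ is connected, avoids $R$ and meets $P$. So $P\ci_GQ|R\cup W$ is critical.

Finally, assume that the statement of L for a node $A$ and an ancestral set $S'$ is critical, say with $A\in X^*$. Then, $Z\subseteq S'$ and so $S\subseteq S'$. The connected set $X^*\cap S'$ contains $A$ but none of its neighbours. Hence, $X=\{A\}$. In particular, $A\in An(Z)\sm Z$, and so $A$ is not a sink of $S'$. This proves the last two claims.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:sharp}]
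For (i), take two sides $X$ and $Y$ of $Z$ and the semigraphoid of Lemma \ref{lem:critical}. It does not contain $X\ci Y|Z$, and so it violates S2 for $Z$. Assume that a statement of S2 for a cut $Z'$ is critical. By Lemma \ref{lem:star}(b), $X=X^*\cap An(Z')$ is a component of $H_{An(Z')}-Z'$ with blanket $Z$. Since the statement is critical, this component meets a side of $Z'$. So it is a side of $Z'$, and $Z'=Z$.

For (ii), choose two sides of each cut. By Lemma \ref{lem:critical}, the set in question must contain a critical separation for each cut. If $P\ci_GQ|R$ is critical for a cut $Z$, then $H_{An(R)}-R$ has two components with blanket $Z$, by Lemma \ref{lem:star}(b). There are at most $n$ components. So a separation is critical for at most $n/2$ cuts.

The only if part of (iii) follows from Lemma \ref{lem:critical}. For the if part, note that L consists of separations and contains S1. So it suffices to derive S2 from L. Let $X_1,\ldots,X_k$ be the sides of a cut $Z$, where $X_1,\ldots,X_{k-1}$ are single nodes. For $i<k$, L gives $X_i\ci_pAn(Z)\sm(X_i\cup Z)|Z$. In the terminology of the proof of Theorem \ref{the:main}, these sides are free, and hence so is their union. Decomposition now gives S2 for all the $k$ sides.
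\end{proof}

\begin{lemma}\label{lem:moves}
Let $(A,B,S)$ be a gap.
\begin{enumerate}
\item[(a)] Let $D$ be a sink of $S$ and a child of $A$. Then, $(D,B,S)$ and $(A,B,S\sm D)$ are gaps. If both hold in a semigraphoid, then so does $(A,B,S)$.
\item[(b)] Let $D$ be a source of $V\sm S$ that is not a child of $A$ or $B$. Then, possibly after exchanging $A$ and $B$, both $(A,B,S\cup D)$ and $(D,B,S\cup D)$ are gaps. If both hold in a graphoid, then so does $(A,B,S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that $Ch^+_S(A)$ and $Ch^+_S(B)$ are disjoint, and so $D\notin Ch^+_S(B)$. Since $Ch^+_S(D)=\{D\}\subseteq Ch^+_S(A)$, the triple $(D,B,S)$ is a gap. The set $S\sm D$ is ancestral. Assume that an $(S\sm D)$-link leads from $Ch^+_{S\sm D}(A)$ to $Ch^+_{S\sm D}(B)$. If it visits $D$, then keep only the part from the last visit onward. In either case, we obtain an $S$-link between $Ch^+_S(A)$ and $Ch^+_S(B)$, which is a contradiction. So $(A,B,S\sm D)$ is a gap. With $R=S\sm\{A,B,D\}$, the two gaps state that $B\ci_pD|R\cup A$ and $B\ci_pA|R$. Contraction and weak union give $B\ci_pA|R\cup D$.

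For (b), note that $S'=S\cup D$ is ancestral and has $D$ as a sink. Moreover, $Ch^+_{S'}(A)=Ch^+_S(A)$ and $Ch^+_{S'}(B)=Ch^+_S(B)$. An $S'$-link between these sets would be an $S$-link, so $(A,B,S')$ is a gap. If $D$ were adjacent to both $A$ and $B$ in $H_{S'}$, then joining the two links at $D$ would again give an $S$-link between these sets. So we may assume that $(D,B,S')$ is a gap. With $R=S\sm\{A,B\}$, the two gaps state that $B\ci_pA|R\cup D$ and $B\ci_pD|R\cup A$. Intersection and decomposition give $B\ci_pA|R$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:pairwise}]
Every gap states a separation, which proves the only if part. For the if part, it suffices by the Pearl-Paz theorem to show that every gap $(A,B,S)$ holds. We use induction on the pair
\[
\big(\,|Ch(A)\cap S|+|Ch(B)\cap S|,\ \ |V\sm S|\,\big),
\]
ordered lexicographically. A stable gap holds by assumption. If the gap is not stable, then one part of Lemma \ref{lem:moves} applies, possibly after exchanging $A$ and $B$. In part (a), both new gaps have a smaller first coordinate, since $D$ is a child of $A$ and has no child in $S$. In part (b), neither new gap has a larger first coordinate, and both have a smaller second coordinate. So the new gaps hold by induction, and hence so does $(A,B,S)$.
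\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:count}]
The count is the standard one for maximal bicliques in a bipartite graph \citep{Prisner2000}. Fix two nodes $A$ and $B$ that are not adjacent in $G$. Let $R=Ch(\{A,B\})$ and $T=De(\{A,B\})\sm(R\cup\{A,B\})$. Let $(A,B,S)$ be stable. Every node outside $S$ descends from a source of $V\sm S$, and every node in $S$ is an ancestor of a sink of $S$. Therefore,
\[
V\sm S=De(R\sm S)\qquad\text{and}\qquad S=An(S\sm R).
\]
By the first equation, $S$ is determined by $S\cap R$, and it contains every node outside $R\cup T$. By the second, $S$ is then also determined by $S\cap T$. So the pair has at most $2^{\min(|R|,|T|)}$ stable gaps. They can be listed by trying all the subsets of the smaller of $R$ and $T$. Since $|R|\leq2\Delta$ and $|R|+|T|\leq n-2$, this proves the last two claims.

For the first claim, order $V$ so that the directed edges point forward. If the earlier of $A$ and $B$ is in position $i$, then $|R|+|T|\leq n-i-1$. Thus, the number of stable gaps is at most
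\[
\sum_{i=1}^{n-1}(n-i)2^{\lfloor(n-i-1)/2\rfloor}
< n\sum_{j=0}^{n-2}2^{\lfloor j/2\rfloor}
< n2^{\lfloor n/2\rfloor+1}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:lower}]
For (i), let $k=\lfloor n/2\rfloor-1$. Take the nodes $A$, $B$, $C_1,\ldots,C_k$, $D_1,\ldots,D_k$, plus an isolated node if $n$ is odd, and the edges
\[
B\ra C_i\ra D_i,\qquad C_i-D_i-A,\qquad D_i-D_j\quad(i\neq j).
\]
Let $W=\{A,B,D_1,\ldots,D_k\}$. For $I\subseteq\{1,\ldots,k\}$, let $D_I=\{D_i:i\in I\}$ and define $C_I$ likewise. Call a statement $P\ci Q|R$ \emph{void} if $P$ or $Q$ misses $W$. Say that it has \emph{type $I$} if $R\cap W=D_I$ and, up to symmetry, $P\cap W=\{A\}$ and $Q\cap W=\{B\}$.

There is a separation of each type $I$. To see it, let $S=\{A,B\}\cup C_I\cup D_I$. Then, $Ch^+_S(A)=\{A\}$, and every $S$-link from $Ch^+_S(B)=B\cup C_I$ ends in $B\cup C_I\cup D_I$. So $(A,B,S)$ is a gap. On the other hand, every pair in $W$ other than $\{A,B\}$ is adjacent in every graph $H_S$ that contains it. For $B$ and $D_i$, this is because $D_i\in S$ forces $C_i\in S$. So every separation is void or has a type.

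We use distributions on $\{-1,1\}^V$ in which the variables outside $W$ are fair signs, independent of each other and of $W$. In such a distribution, void statements hold, and a statement of type $J$ holds if and only if $A\ci B|D_J$.

Let $\mathcal L$ be a set of statements as in the theorem. For a pair $\{E,F\}\neq\{A,B\}$ in $W$, consider the distribution proportional to $1+EF/2$. One of $A$ and $B$ is independent of all the other variables. So this distribution satisfies the global property, and hence $\mathcal L$. But it violates every statement with $E\in P$ and $F\in Q$. Therefore, every member of $\mathcal L$ is void or has a type.

It now suffices to find, for each $I$, a strictly positive distribution $p_I$ in which $A\ci B|D_J$ fails for $J=I$ only. Indeed, $p_I$ then violates the global property, and so $\mathcal L$ has a member of each of the $2^k$ types. Let $U_1,\ldots,U_m$ be the variables $D_j$ with $j\notin I$. Let
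\[
U_0=A,\qquad U_{m+1}=B\prod_{i\in I}D_i,\qquad
p_I\propto\prod_{t=0}^{m}\Big(1+\frac{U_tU_{t+1}}2\Big).
\]
Replacing $B$ by $U_{m+1}$ is a bijective change of variables. So $U_0,\ldots,U_{m+1}$ form a Markov chain of fair signs with $E[U_0U_{m+1}]=2^{-m-1}$, and the variables in $D_I$ are fair signs that are independent of each other and of the chain. Moreover, $B=U_{m+1}\prod_{i\in I}D_i$.

\begin{description}
\item[Case 1] Assume that $J\not\subseteq I$. Then, $D_{J\sm I}$ is a non-empty set of interior variables of the chain. Given it, $A$ is independent of $(U_{m+1},D_I)$, and hence of $(B,D_{J\cap I})$. So $A\ci B|D_J$ by weak union.

\item[Case 2] Assume that $J$ is a proper subset of $I$. Then, $B$ has a factor $D_i$ with $i\in I\sm J$, and so $B$ is independent of $(A,D_J)$.

\item[Case 3] Assume that $J=I$. Then, $E[A|D_I]=0$ but $E[AB|D_I]=2^{-m-1}\prod_{i\in I}D_i\neq0$. So the independence fails.
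\end{description}

For (ii), join two nodes $A$ and $B$ by $k$ undirected paths with three interior nodes each, and no interior node in common. This is a standard example of a graph with many minimal separators \citep{Fomin2008}. Separation in it is ordinary separation in an UG. Let $Z$ consist of one interior node from each path. Let the variables in $Z$ be constant, and let all the others be copies of one fair coin. Then, $P\ci Q|R$ fails if and only if $R\subseteq Z$ and both $P$ and $Q$ meet $V\sm Z$. In particular, the separation $A\ci_GB|Z$ fails. If $R$ is a proper subset of $Z$, then $V\sm Z$ lies in one component of $G-R$. So every separation that fails has $R=Z$. Thus, each of the $3^k$ choices of $Z$ must occur as a conditioning set.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:localamp}]
Assume that $Z$ is a cut with two sides $X$ and $Y$, and let $S=An(Z)$. Let $C$ be the last connectivity component that meets $S$. The nodes of $C\cap S$ are sinks of $S$, and so they are in $Z$. Take one of them. It is adjacent to $X$ in $H_S$, and so an $S$-link joins it to some $D\in Ch^+_S(X)$. Then, $D\in C\cap S$. Thus, $D$ is a sink in $Z$ as well, and an $S$-link joins it to $Ch^+_S(Y)$. This makes $X$ adjacent to $Y$, which is a contradiction. The second claim follows from Theorem \ref{the:main}.
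\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:pairwiseamp}]
The nodes in any statement of Q1 or Q2 form an ancestral set $S$ with sink $A$. In Q1, $B$ is also a sink, and an $S$-link between $A$ and $B$ would be a single edge. In Q2, $Ch^+_S(B)\subseteq W_{j-1}$, whereas links from $A$ stay in $C_j$. So $(A,B,S)$ is a gap in both cases, which proves the only if part.

To prove the if part, we first draw two consequences of Q1 and Q2. Applying contraction to Q2 along $\prec$ gives $C_j\sm Ch(B)\ci_pB|W_{j-1}\sm B$ for every $B\in W_{j-1}$. Let $D\subseteq C_j$ and $Pa(D)\subseteq R\subseteq W_{j-1}$. By decomposition, $D\ci_pB|W_{j-1}\sm B$ for every $B\in W_{j-1}\sm R$. Repeated intersection gives
\begin{equation}\label{eq:between}
D\ci_pW_{j-1}\sm R\,|\,R.
\end{equation}
This step parallels the reduction of the no-signalling conditions to one condition per party \citep{Barrett2005}. Next, apply the Pearl-Paz theorem to Q1, in the graphoid over $C_j$ obtained by conditioning on $W_{j-1}$. It gives
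\begin{equation}\label{eq:within}
A\ci_pB|Z\cup W_{j-1}
\end{equation}
whenever $Z\subseteq C_j$ separates $A$ from $B$ in the UG induced by $C_j$.

We now show that every gap $(A,B,S)$ holds, which suffices by Theorem \ref{the:pairwise}. Let $C_j$ be the last component that meets $S$. Let $D=S\cap C_j$ and $R=S\sm D$. Then, $R$ is ancestral, $Pa(D)\subseteq R$, and all the nodes of $D$ are sinks of $S$. We use induction on $|S|$ and, for fixed $S$, on $|\{A,B\}\cap R|$.

\begin{description}
\item[Case 1] Assume that $A,B\in D$. No $S$-link joins them, so (\ref{eq:within}) holds with $Z=D\sm\{A,B\}$. Equation (\ref{eq:between}) for $D\sm B$ and weak union give $A\ci_pW_{j-1}\sm R|S\sm\{A,B\}$. By contraction and decomposition, the gap holds.

\item[Case 2] Assume that some $E\in D$ is a child of $A$ or $B$, say of $A$. Then, $A\in R$. By Lemma \ref{lem:moves}(a), the gap follows from the gaps $(E,B,S)$ and $(A,B,S\sm E)$, which hold by induction.

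\item[Case 3] Assume that neither case applies, say with $A\in R$. Then, $Pa(D)\subseteq R\sm A$, and so (\ref{eq:between}) and decomposition give $A\ci_pD|R\sm A$. If $B\in D$, then the gap holds by weak union. If $B\in R$, then $(A,B,R)$ is a gap, because every $R$-link stays in $W_{j-1}$ and hence is an $S$-link. By induction, $A\ci_pB|R\sm\{A,B\}$. By contraction and weak union, $(A,B,S)$ holds.\qedhere
\end{description}
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:equivalence}]
By Lemma \ref{lem:basic}(c) and Theorem \ref{the:pairwise}, every separation of $G$ is a separation of $G'$ if and only if every stable gap of $G$ states a separation of $G'$. A separation can be checked in polynomial time. So the time bound follows from Theorem \ref{the:count}, and the two problems are in coNP and NP, respectively.

For hardness, we reduce from 3-SAT. Given a formula, build $G$ as follows. Start with the edges $A\ra A_0$ and $B\ra B_0$. For each variable $x_i$, add the edges $A\ra T_i$, $B\ra F_i$ and $T_i-F_i$. For each clause $c$, add a path $A-L_{c1}-L_{c2}-L_{c3}-B$. Make $L_{cj}$ a child of $A_0$ and $B_0$. Make it also a child of $T_i$ if the $j$-th literal of $c$ is $x_i$, and of $F_i$ if it is $\neg x_i$.

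Let $S$ be an ancestral set that contains $A$ and $B$. Then, $(A,B,S)$ is a gap if and only if $S$ contains no pair $\{T_i,F_i\}$ and contains some $L_{cj}$ for each clause $c$. Such a set yields a satisfying assignment, by making $x_i$ true when $T_i\in S$. Conversely, a satisfying assignment yields such a set, namely the ancestors of $A$, $B$ and the nodes $L_{cj}$ whose literals are true. By weak union in $H_S$, any separation of $A$ from $B$ gives a gap. So $A$ and $B$ are separated by some set if and only if the formula is satisfiable.

Let $G'$ be $G$ plus the edge $A-B$, and consider an $S$-link of $G'$ that uses the new edge. If $A,B\in S$, then the link is that edge. As $A$ and $B$ have no parents, it contributes only the edge $A-B$ to $H_S$. Otherwise, $S$ contains no node $L_{cj}$, so the two ends of the link coincide and it contributes nothing new. Hence, if the formula is unsatisfiable, then $G$ and $G'$ have the same graphs $H_S$ and are Markov equivalent. If it is satisfiable, then $A$ and $B$ can be separated in $G$ but not in $G'$.
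\end{proof}

\end{document}
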